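# Computational Limits of Empirical Bayes Linked Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one fully observed matrix, the empirical variational Bayes low-rank approximation has a closed form. EV-BIDIFAC (Lock, 2024) extends it to linked matrices, with an algorithm that seeks a blockwise minimum of the free energy. We show that the global minimum is out of reach for worst-case signals. This holds already for two fully observed matrices of any fixed aspect ratios, with $N$ columns, a rank-$r$ signal and Gaussian noise of known variance. Unless NP ⊆ BPP, no polynomial-time algorithm decides whether the optimal shared module is zero, or approximates the minimum free energy within $Nr^{1-\delta}$ for any fixed $\delta>0$. The exponent is sharp, since for polynomially bounded signals fitting the matrices separately comes within $O(Nr\log N)$. We also study a strong-signal limit in which shared and specific fits have the same leading cost. In this limit there is a rank-25 signal whose optimal decomposition has no shared module, although four orthogonal replicates of it have one. Whether some number of replicates produces a shared module is undecidable, and the limiting gain from linking per replicate is not computable.

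## 1 Introduction

When several data matrices are measured on the same samples, a first question is whether they have low-rank structure in common. JIVE (Lock et al., 2013) addresses this by least squares. BIDIFAC+ (Lock et al., 2022) uses nuclear norm penalties, which give a convex problem but shrink strong signals too much. EV-BIDIFAC (Lock, 2024) removes the excess shrinkage by minimizing an empirical variational Bayes (EVB) free energy. The same objective determines which modules are zero, so it answers the question without tuning parameters.

For a single matrix the EVB objective is not convex, yet one singular value decomposition gives its global minimizer (Nakajima et al., 2013a, 2015). EV-BIDIFAC applies that solution to each module in turn, as Nakajima et al. (2013b) did for sparse additive factorizations. Only blockwise optimality is claimed for the result. It is natural to ask whether a better algorithm, or a formula for large matrices, could give the global solution.

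Related hardness results concern problems whose input includes weights, constraints or an objective function. Low-rank approximation is NP-hard with weights or missing entries (Gillis and Glineur, 2011), and so is quadratic optimization over a Grassmannian (Lai et al., 2024). Rank-constrained optimization with integrality constraints is undecidable (Bertsimas et al., 2022). For linked matrices, recent lower bounds concern the estimation of a shared subspace (Yang and Ma, 2025; Agterberg, 2026; Song et al., 2026). We know of no previous hardness result for the EV-BIDIFAC objective, whose only input is the data.

In this article we show that tractability is lost at two matrices. We first reduce the free energy, for suitable strong signals in Gaussian noise, to an explicit function of two subspaces. We then show that this function can encode any two-player nonlocal game, with the number of replicates of the signal acting as the dimension of the players' entangled state. This gives NP-hardness with a nearly optimal approximation gap. Through the theorem MIP\* = RE (Ji et al., 2020), it also gives an unconditional undecidability result for the strong-signal limit. In all the lower bounds the signal is chosen adversarially and the noise variance is known.

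## 2 Notation and setting

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The orthogonal projection onto a subspace $Z$ is $Q_Z$, and $Q^\perp=I-Q$. Projections are orthogonal unless stated otherwise. A subspace and an orthonormal basis for it share a symbol, and $[\,\cdot\,;\,\cdot\,]$ stacks matrices vertically.

The data are $X_1:M_1\times N$ and $X_2:M_2\times N$, where $M_i=m_iN$ for fixed positive rationals $m_1,m_2$. Put
$$m_0=m_1+m_2,\qquad w_k=m_k+1\quad(k=0,1,2),\qquad \rho=m_1/w_1 .$$
The EV-BIDIFAC model has one shared and two specific modules:
$$[X_1;X_2]=U_0V_0^T+[U_1V_1^T;U_2V_2^T]+\text{standard normal noise}.$$
Each module is allowed full rank. Each column of each factor matrix has a centered normal prior with its own variance, and a zero variance removes the factor. The free energy
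$$F=E_q\log\{q(U,V)/p(X,U,V)\}$$
is minimized over the prior variances and over distributions $q$ that make the six factor matrices independent. Call the minimum $F_{\min}$. Let $F_{\rm sep}$ be the minimum without the shared module, which is available in closed form.

Our examples have the form
$$X_i=\sqrt N\,[Y_i^*,\,0]+\text{standard normal noise},\qquad Y_1^{*T}Y_1^*=aA,\quad Y_2^{*T}Y_2^*=bB. \tag{1}$$
Here $A$ and $B$ are symmetric $r\times r$ matrices with eigenvalues in $[1/\omega,\omega]$, so the two signals have the same row space. Their strengths satisfy
$$a^{w_1}=b^{m_1}\,m_1^{m_1}m_2^{m_2}/m_0^{m_0},\qquad\text{and we put}\qquad L=\min(a,b/a)^{1/4}. \tag{2}$$
Thus $L$ grows as a fixed power of $b$. The *strong-signal limit* is $b\to\infty$ with $N\ge b$, with $a$ given by (2), and with $A,B$ fixed.

Positive constants $C,c$ depend only on $m_1,m_2,\omega$ and may change from line to line.

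## 3 Single-matrix results

Consider one $mN\times N$ matrix, and let $w=m+1$. For $t>0$ define
$$\gamma(t)^2=\frac{(t+m)(t+1)}t,\quad s(t)=\frac t{\gamma(t)},\quad h(t)=\frac t{\gamma(t)^2},\quad g(t)=m\log\Big(1+\frac tm\Big)+\log(1+t).$$
Let $t_*$ be the positive root of $g(t)=t$, and put $\gamma_*=\gamma(t_*)$. The following is the global solution of Nakajima et al. (2013a, 2015) in our scaling.

**Proposition 1.** *For data $\sqrt N\,Y$ with unit noise variance, the minimum of $2F/N$ is, up to a constant depending only on the dimensions,*
$$\|Y\|_F^2+\sum_{j:\,\sigma_j(Y)\ge\gamma_*}\{g(t_j)-t_j\},$$
*where $t_j\ge t_*$ solves $\gamma(t_j)=\sigma_j(Y)$. The optimal $E_q(UV^T)/\sqrt N$ replaces these singular values by $s(t_j)$ and the others by zero. At the threshold both choices are optimal.*

The constant $\kappa$ in Lock (2024) is $t_*/\sqrt m$. In the equation printed there for $\kappa$, the factor $x$ before each logarithm should read $1/x$.

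Call a matrix *admissible* if its nonzero singular values are at least $s(t_*)$. These are exactly the possible outputs in Proposition 1. For an admissible $S$ let $\Phi(S)=\sum_j\phi(\sigma_j(S))$, where
$$\phi(0)=0,\qquad \phi(s(t))=g(t)+t-s(t)^2 .$$
The minimum in Proposition 1 then equals $\|Y-S\|_F^2+\Phi(S)$ at the output $S$.

**Proposition 2.**

1. $\gamma_*^2>(1+\sqrt m)^2+\sqrt m/2$.
2. *For $t\ge t_*$, with $s=s(t)$ and $h=h(t)\in[h(t_*),1)$, we have $\phi(s)\ge s^2(1/h-1)+\gamma_*^2h$.*
3. *As $s\to\infty$, $\phi(s)=\lambda(s)+1+O(s^{-2})$, where $\lambda(s)=w\log s^2+m-m\log m$.*

*Proof.* The inequality $\log(1+x)>2x/(2+x)$ gives $g(2\sqrt m)>2\sqrt m$. Since $g$ is concave, $t_*>2\sqrt m$, and part 1 follows from $\gamma^2=t+w+m/t$.

Differentiation shows that $h$ is increasing and $dg/dh=\gamma(t)^2\ge\gamma_*^2$. Also $g(t_*)=\gamma_*^2h(t_*)$, so $g\ge\gamma_*^2h$. Part 2 follows because $t=s^2/h$. Part 3 follows from $s^2=t-w+O(1/t)$. ∎

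A subscript $k$ on $\Phi$ or $\lambda$ means that $m=m_k$, and $\gamma_k$ is the corresponding threshold $\gamma_*$.

## 4 EV-BIDIFAC for two matrices

For a triple $S=(S_0,S_1,S_2)$ of admissible matrices, with $S_0=[S_{01};S_{02}]$, define
$$G(S)=\sum_{i=1}^2\|X_i/\sqrt N-S_{0i}-S_i\|_F^2+\sum_{k=0}^2\Phi_k(S_k).$$
Let $G_{\min}$ be its minimum, and let $G_{\rm sep}$ be its minimum subject to $S_0=0$.

**Proposition 3.** *We have $F_{\rm sep}-F_{\min}=\frac N2(G_{\rm sep}-G_{\min})$. The global and blockwise minimizers of $F$ correspond to those of $G$ through $S_k=E_q(U_kV_k^T)/\sqrt N$.*

*Proof.* The modules are independent under $q$. Hence $2F/N$ is a constant, plus the residual sum of squares in $G$, plus one term for each module that depends on that module alone. Optimizing one module is therefore the problem of Proposition 1. Afterwards its mean is admissible and its term equals $\Phi_k(S_k)$. So one cycle of updates takes any configuration, without increasing $F$, to one at which $2F/N$ equals $G$ plus the constant. Conversely, every admissible triple is realized by such a configuration, because each $S_k$ is an output of Proposition 1. ∎

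Relation (2) is equivalent to
$$\mu:=\lambda_0(\sqrt b)=\lambda_1(\sqrt a)+\lambda_2(\sqrt b). \tag{3}$$
It says that a factor has the same leading cost whether it is fitted once as shared or twice as specific. The choice is then decided by $A$ and $B$.

Call $(Z,W)$ a *pair* if $Z$ and $W$ are complementary subspaces of $\mathbb R^r$. With $\ell_A(Z)=\log\det(Z^TAZ)$, define
$$\begin{aligned}J(Z,W)={}&w_0\ell_B(Z)+w_2\ell_I(Z)+w_2\ell_B(W)+w_1\ell_A(W)+m_2\ell_I(W)\\&-(w_0+w_2)\log(\det[Z,W])^2-w_1\log\det A-w_2\log\det B.\end{aligned} \tag{4}$$
The terms $\ell_I$ vanish for orthonormal bases, and they make (4) valid for arbitrary bases. Note that $J(0,\mathbb R^r)=0$.

Let $d=\dim Z$. We say that $S$ has *type* $(Z,W)$ if its ranks are $(d,r-d,r-d)$, the first $r$ columns of $S_2$ have null space $Z$, and the first $r$ columns of $S_0$ have null space $W$.

**Theorem 4.** *Assume (1) and (2), with $N\ge b$ and $L/r$ larger than a constant. With probability at least $1-Ce^{-c\sqrt N}$, both of the following hold.*

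1. *For every pair there is an admissible $S$ of that type with*
$$|G(S)-G_{\rm sep}-J(Z,W)|\le Cr/L .$$
2. *For every admissible $S$ with $G(S)\le G_{\rm sep}+1$ there is a pair with*
$$G(S)-G_{\rm sep}\ge J(Z,W)-Cr/L+c\,\mathbf 1\{S\text{ is not of type }(Z,W)\}.$$

The proof is in Appendix A.1. We will use two consequences. First,
$$G_{\min}-G_{\rm sep}=\min J+O(r/L). \tag{5}$$
Second, for $\theta>0$ and $Cr/L<\min(\theta,c)$,
$$J(Z,W)\ge\theta\dim Z\ \text{ for all pairs}\quad\Longrightarrow\quad\text{every global minimizer has }S_0=0. \tag{6}$$

The theorem also shows that blockwise optimality need not determine the shared rank.

**Corollary 5.** *Let $B=\operatorname{diag}(1+j/r)_{j=1}^r$ and $A=B^\rho$, with $L/r^3$ larger than a constant. On the event of Theorem 4, the free energy has at least $2^r$ blockwise minima, and their shared modules take every rank from $0$ to $r$.*

The proof is in Appendix A.2.

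## 5 Replicated factors

By *$R$ replicates* of $(A,B)$ we mean model (1) with $A\otimes I_R$ and $B\otimes I_R$. This signal consists of $R$ identical copies on orthogonal row and column spaces. Write $J_R$ for the corresponding function (4).

We say that there is *sharing at $R$* if, with probability tending to one in the strong-signal limit, every global minimizer has $S_0\ne0$. There is *no sharing at $R$* if the same holds with $S_0=0$.

For one matrix, Proposition 1 treats orthogonal components separately. For two matrices the replicates interact, and we describe the interaction using games.

A *game* has two disjoint finite sets of questions, a rational distribution $\pi$ on pairs $(x,y)$ with one question from each set, a finite set of answers, and a list of losing quadruples $(x,y,\alpha,\alpha')$. Let $n$ be the number of question–answer pairs $(x,\alpha)$, counting both sets of questions.

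A *strategy of size $R$* consists of real positive semidefinite $R\times R$ matrices $\Lambda_{x\alpha}$ with $\sum_\alpha\Lambda_{x\alpha}=I$ for each question $x$. It is *projective* if these matrices are projections. Its *loss* is $\mathcal L(\Lambda)/R$, where
$$\mathcal L(\Lambda)=\sum_{\text{losing}}\pi(x,y)\operatorname{tr}(\Lambda_{x\alpha}\Lambda_{y\alpha'}).$$
This is the losing probability of two players who make these measurements on a maximally entangled state. Strategies of size one are classical.

**Theorem 6.** *Given a game and a rational $\eta\in(0,1]$, one can compute rational $(n+1)\times(n+1)$ matrices $A,B$ and a rational $\theta\in[(\eta/n)^C,1]$ such that the following hold for every $R$.*

1. *If a projective strategy of size $R$ has loss at most $\eta/4$, then $\min J_R\le-\theta R$.*
2. *If every strategy of size at most $R$ has loss at least $\eta$, then $J_R(Z,W)\ge\theta\dim Z$ for all pairs.*

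*The running time is polynomial in the input length and $1/\eta$. The eigenvalue bound $\omega$ depends only on $m_1,m_2$.*

The proof is in Appendix A.3. It begins with $A=B^\rho$, where the minimizers of $J_R$ are indexed by arbitrary tuples of $R\times R$ projections. A small perturbation of $A$ makes these projections interact at second order. The interaction has one sign for nearby eigenvalues of $B$ and the opposite sign for distant ones. This use of second-order perturbation follows the gadget idea of Kempe et al. (2006). The main point is that the size of the perturbation can be chosen independently of $R$.

**Corollary 7.** *There are rational $25\times25$ matrices $A,B$ with no sharing at $R=1$ and sharing at $R=4$.*

*Proof.* The Mermin–Peres magic square game (see Cleve et al., 2004), in its row–column form, has six questions with four answers each, so $n=24$. Every classical strategy has loss at least $1/9$. The joint eigenprojections of the rows and columns of the magic square, whose entries are real symmetric $4\times4$ matrices, have loss zero. Apply Theorem 6 with $\eta=1/9$, and then (5) and (6). ∎

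## 6 Lower bounds

### 6.1 Approximating the free energy

Ito et al. (2009, Corollary 3) proved that the following promise problem is NP-complete. The input is a game and an integer $1/\eta$ in unary. Either a deterministic classical strategy never loses, or every entangled strategy loses with probability at least $\eta$.

**Theorem 8.** *Fix $m_1,m_2$ and $\delta\in(0,1)$. From a Boolean formula one can compute in polynomial time two signal matrices, of sizes $m_iN\times N$, with a common row space of dimension $r\le N^\delta$ and norms at most $N^{1/2+\delta}$. After standard normal noise is added, the following hold with probability at least $1-Ce^{-c\sqrt N}$.*

1. *If the formula is satisfiable, then $F_{\min}\le F_{\rm sep}-3Nr^{1-\delta}$.*
2. *Otherwise, every global minimizer has $S_0=0$.*

*One can also compute deterministically, in polynomial time, two rational rank-$r$ data matrices for which statements 1 and 2 hold.*

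It is therefore NP-hard to decide whether EV-BIDIFAC has a nonzero shared module at its global minimum. Moreover, suppose a polynomial-time algorithm decides this, or approximates $F_{\min}$ within $Nr^{1-\delta}$, with probability at least $3/4$ over the noise for every such signal. Then NP ⊆ BPP.

*Proof.* Apply Theorem 6 to the game of Ito et al. Choose a polynomially large $R$ such that $r=(n+1)R$ exceeds a large constant and $\theta R\ge7r^{1-\delta}$. Then $\theta\ge1/r$. Choose polynomially large $b$ and $N$ with $L\ge r^3$ and $N\ge b^{1/\delta}$. The error $Cr/L$ is now less than $\min(\theta,c)$.

A perfect deterministic strategy, tensored with $I_R$, is a projective strategy of size $R$. So statement 1 follows from (5) and Proposition 3. Statement 2 follows from (6).

The proof of Theorem 4 uses only conditions (T1)–(T3) of Appendix A.1. These hold with room to spare, so signal and noise may be rounded to polynomially many bits. They also hold for the following deterministic data. Support $Y_i^*$ on its first $r$ rows, and replace the noise in $X_i$ by $\sqrt N I_r$, placed in those rows and in columns $ir+1,\dots,(i+1)r$. ∎

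The exponent $1-\delta$ cannot be raised above one.

**Proposition 9.** *Let the stacked signal be any matrix of rank at most $r$ and norm at most $\sqrt{bN}$, where $b\ge2$, and add standard normal noise. Then $F_{\rm sep}-F_{\min}\le CNr\log b$ with probability at least $1-Ce^{-c\sqrt N}$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of the signal's row space. The Gaussian norm bound used in Lemma 11 lets us apply Lemma 12 to $X_i\Pi/\sqrt N$. This gives $G_{\min}\ge\sum_i\|X_i\Pi\|_F^2/N$.

In Proposition 1, a singular value $\sigma$ contributes at most $\min\{\sigma^2,C\log(2+\sigma)\}$. The first $r$ singular values of $X_i/\sqrt N$ therefore contribute at most $Cr\log b$ to $G_{\rm sep}$. By the Eckart–Young theorem, the others contribute at most $\|X_i\Pi\|_F^2/N$. ∎

### 6.2 The limit of many replicates

The function $J$ is additive over direct sums and is at least $-Cr$. So $\min J_R$ is subadditive in $R$, and
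$$\Psi(A,B)=-\lim_{R\to\infty}\frac{\min J_R}R$$
exists. By (5), it is the limiting value of $2(F_{\rm sep}-F_{\min})/(NR)$, with the strong-signal limit taken first.

We use MIP\* = RE in its synchronous form (Ji et al., 2020; Goldbring and Hart, 2020, Theorems 3.4 and 3.7). There is a computable map from Turing machines to games with the following property. If the machine halts, projective strategies achieve arbitrarily small loss. If it does not halt, every entangled strategy has loss at least $1/2$. The cited strategies are complex, but regarding $\mathbb C^R$ as $\mathbb R^{2R}$ preserves their loss.

**Theorem 10.** *Fix $m_1,m_2$. From a Turing machine one can compute rational $A,B$ and $\theta>0$ with the following properties.*

1. *If the machine halts, there is sharing at all sufficiently large $R$, and $\Psi(A,B)\ge\theta$.*
2. *If it does not halt, there is no sharing at any $R$, and $\Psi(A,B)=0$.*

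*Hence it is undecidable whether there is sharing at some $R$, and no algorithm approximates $\Psi$ to a requested accuracy. Moreover, no computable function of $(A,B)$ bounds the first $R$ at which there is sharing, when such an $R$ exists.*

*Proof.* Apply Theorem 6 with $\eta=1/2$. If the machine halts, then $\min J_{R_0}\le-\theta R_0$ for some $R_0$. Subadditivity and $\min J_R\le0$ give $\Psi\ge\theta$, and also $\min J_R<0$ for all $R\ge R_0$. Now use (5). If the machine does not halt, then $J_R\ge\theta\dim Z$ for every $R$, and (6) applies.

Suppose that $\bar R(A,B)$ were a computable bound. By Theorem 6 and (6), the machine would halt exactly when some strategy of size at most $\bar R$ has loss below $1/2$. That is a first-order statement about the real numbers, so it is decidable by Tarski's theorem. This is a contradiction. ∎

## 7 Conclusion and discussion

Under standard complexity assumptions, no efficient algorithm improves the blockwise guarantee of EV-BIDIFAC to a global one for all signals. In the worst case, no efficient approximation of the free energy improves on separate fitting by a polynomial factor in the rank. Without any complexity assumption, there is no computable formula for the limiting gain from linking, and hence no general two-matrix analogue of Proposition 1 in that limit.

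These results concern the objective function. The total signal in our examples is easy to estimate, and the difficulty lies in finding the decomposition that the free energy prefers. The examples also place the signal strengths on the curve (2). They do not show that the cyclic algorithm fails for signals drawn from a prior, or for the data analyzed by Lock (2024). Conditions that guarantee global convergence away from that curve would be a useful complement.

## Appendix A Proofs

### A.1 Proof of Theorem 4

We first establish two lemmas. Write $X_i/\sqrt N=[Y_i,E_i]$, where $Y_i$ has $r$ columns, and put $E_0=[E_1;E_2]$.

**Lemma 11.** *Under the assumptions of Theorem 4, the following hold with probability at least $1-Ce^{-c\sqrt N}$.*

- (T1) $\|Y_i-Y_i^*\|\le\gamma_i$ *for $i=1,2$.*
- (T2) $\|E_k\|^2\le\gamma_k^2-\sqrt{m_k}/4$ *for $k=0,1,2$.*
- (T3) $\big|\,\|u^TE_i\|^2-1\big|\le1/L$ *for $i=1,2$ and every unit vector $u\in\operatorname{col}(Y_i)$.*

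*Proof.* The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=N^{1/4}$. Proposition 2(1) gives (T1) and (T2).

For (T3), condition on $Y_i$, which is independent of $E_i$. Apply the same bound to $U^TE_i$, where $U$ is an orthonormal basis of $\operatorname{col}(Y_i)$. The error is $O(L^{-2})$, because $N\ge b\ge L^8$ and $r\le L$. ∎

**Lemma 12.** *Let $\tilde E_0=[\tilde E_1;\tilde E_2]$ satisfy $\|\tilde E_k\|^2\le\gamma_k^2-\sqrt{m_k}/8$ for $k=0,1,2$. For any projections $\Pi_1,\Pi_2,\Pi$ and any admissible triple $S$,*
$$\sum_i\|\tilde E_i-\Pi_i(S_{0i}+S_i)\Pi\|_F^2+\sum_k\Phi_k(S_k)\ge\|\tilde E_0\|_F^2+c\sum_k\operatorname{rank}S_k .$$

*Proof.* Each nonzero singular value of $S_k$ has an associated $h$ in Proposition 2(2). Let $\eta_k$ be the sum of these values, so that $\eta_k\ge c\operatorname{rank}S_k$. Write $S_k=U_kV_k^T$, where $V_k$ holds the right singular vectors multiplied by $\sqrt{h/(1-h)}$. Then
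$$\Phi_k(S_k)\ge\|U_k\|_F^2+\gamma_k^2\eta_k .$$

Put $K_k=\Pi V_kV_k^T\Pi$ and $H(K)=I-(I+K)^{-1}$, so that $\operatorname{tr}H(K_k)\le\eta_k$. Minimizing over the left factors is a ridge regression. It shows that the left side of the lemma is at least
$$\|\tilde E_0\|_F^2-\sum_i\operatorname{tr}\{\tilde E_i^T\tilde E_iH(K_0+K_i)\}+\sum_k\gamma_k^2\eta_k .$$
The matrix $H(K_0+K_i)-H(K_0)$ is positive semidefinite. Its trace is at most $\eta_i$, because
$$\operatorname{tr}H(K_0+K_i)=\operatorname{tr}\{(K_0+K_i)(I+K_0+K_i)^{-1}\}\le\operatorname{tr}H(K_0)+\operatorname{tr}H(K_i).$$
The subtracted sum is therefore at most $\sum_{k=0}^2\|\tilde E_k\|^2\eta_k$. ∎

We now assume (T1)–(T3) and put
$$G_0=\|E_0\|_F^2+r\mu+w_1\log\det A+w_2\log\det B .$$
We prove both parts with $G_0$ in place of $G_{\rm sep}$, allowing $G(S)\le G_0+2$ in part 2. Recall that $\sqrt a\ge L^2$ and $\sqrt{b/a}\ge L^2$.

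**Part 1.** Let $\Omega$ be the oblique projection onto $Z$ along $W$. Let $\Theta=Y_2^+E_2$, so that $\|\Theta\|\le C/\sqrt b$. Take
$$S_0=[Y_1Q_W^\perp;\,Y_2\Omega]\,[I,\Theta],\qquad S_1=[Y_1Q_W,\ Q_{Y_1W}E_1],\qquad S_2=Y_2(I-\Omega)[I,\Theta].$$
This triple has type $(Z,W)$.

Note that $\|Q_W^\perp x\|\le\|\Omega x\|$ for all $x$. Up to factors $1+O(1/L)$, the nonzero singular values of the three modules are therefore those of $Y_2^*\Omega$, $Y_1^*Q_W$ and $Y_2^*(I-\Omega)$. They are at least $cL^2$, so the triple is admissible. With $v=|\det[Z,W]|$, the squared products of the nonzero singular values of these three matrices are
$$b^de^{\ell_B(Z)}/v^2,\qquad a^{r-d}e^{\ell_A(W)},\qquad b^{r-d}e^{\ell_B(W)}/v^2 .$$

The residuals vanish in the first $r$ columns. In the other columns they are $Q_{Y_1W}^\perp E_1-Y_1Q_W^\perp\Theta$ and $Q_{\operatorname{col}Y_2}^\perp E_2$. The matrix $Y_1Q_W^\perp\Theta$ has rank at most $r$ and norm at most $C/L$. By (T3), the residual sum of squares is
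$$\|E_0\|_F^2-(2r-d)+O(r/L).$$
There are $2r-d$ nonzero singular values in all. Proposition 2(3) and (3) now give $G(S)=G_0+J(Z,W)+O(r/L)$.

**Part 2.** The argument has three steps.

*Step 1: the fit is close to the signal.* We have $G(S)\le\|E_0\|_F^2+Cr\log L$. Apply Lemma 12 with $\Pi_i=I$ and with $\Pi$ the projection onto the last $N-r$ coordinates. It gives $\sum_k\operatorname{rank}S_k\le Cr\log L$.

Let $\Delta$ stack the two matrices $S_{0i}+S_i-[Y_i,0]$. Its rank is at most $Cr\log L$. Expanding $\|[0,E_0]-\Delta\|_F^2\le G(S)$ gives
$$\|\Delta\|_F^2\le C\sqrt{r\log L}\,\|\Delta\|_F+Cr\log L ,$$
and so $\|\Delta\|\le L$.

Split the singular value decomposition of each module as $S_k=S_k'+S_k''$, where $S_k'$ contains the singular values above $L$. Let $r_k=\operatorname{rank}S_k'$. Then
$$\|S_{0i}'+S_i'-[Y_i,0]\|\le3L\qquad(i=1,2). \tag{7}$$
Since $\sigma_r(Y_i)\ge cL^2$, we have $r_0+r_i\ge r$. Define the excess rank $\nu=\sum_i(r_0+r_i-r)$.

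*Step 2: the amount of noise that is fitted.* The spaces
$$\mathcal V=\operatorname{row}(S_0')+\operatorname{row}(S_2'),\qquad \mathcal U=\operatorname{col}(S_{01}')+\operatorname{col}(S_1')$$
have dimension at most $r+\nu$. Put $\Pi=Q_{\mathcal V}^\perp$. By (7) for $i=2$, $\|[I_r,0]\Pi\|\le CL/\sqrt b$. It follows that $\|[Y_1,0]\Pi\|\le C/L$. By (7) for $i=1$, every unit vector in $\operatorname{col}(Y_1)$ is within $C/L$ of $\mathcal U$.

Thus $\mathcal V$ contains an $r$-dimensional subspace within angle $C/L$ of the span of the first $r$ coordinates. Likewise $\mathcal U$ contains an $r$-dimensional subspace within angle $C/L$ of $\operatorname{col}(Y_1)$. The intersection of the latter with $\operatorname{col}(S_1')$ has codimension at most $\nu$ in $\operatorname{col}(S_1')$.

Put $\Pi_1=Q_{\operatorname{col}S_1'}^\perp$ and $\Pi_2=Q_{\operatorname{col}Y_2}^\perp$. By (T2) and (T3),
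$$\|[0,E_0]\Pi^\perp\|_F^2\le C(\nu+r/L),\qquad \|\Pi_1^\perp E_1\|_F^2\le r_1+C(\nu+r/L),\qquad \|\Pi_2^\perp E_2\|_F^2\le r+r/L .$$
Let $\tilde E_i=\Pi_i[Y_i,E_i]\Pi$. It differs from $\Pi_i[0,E_i]\Pi$ by a matrix of rank at most $r$ and norm at most $C/L$. So it satisfies the hypothesis of Lemma 12, and
$$\|\tilde E_0\|_F^2\ge\|E_0\|_F^2-r-r_1-C(\nu+r/L).$$

Multiplying the $i$th residual by $\Pi_i$ on the left and $\Pi$ on the right removes $S_{0i}'+S_i'$ exactly. Apply Lemma 12 to $S''$ and Proposition 2(3) to $S'$. Using $r_0+r_2\ge r$, we obtain
$$G(S)\ge\|E_0\|_F^2+\sum_k\sum_{j\le r_k}\lambda_k(\sigma_j(S_k'))+c\sum_k\operatorname{rank}S_k''-C(\nu+r/L). \tag{8}$$

*Step 3: the large singular values.* Let $T_k$ be the first $r$ columns of $S_k'$. Choose $Z\subseteq\ker T_2$ of dimension $d=(r-r_2)_+$, and $W_0\subseteq\ker T_0$ of dimension $d'=(r-r_0)_+$. By (7) and (T1),
$$\|T_0x\|^2\ge(1-C/L)\,b\,x^TBx\qquad(x\in Z),$$
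$$\|T_1x\|^2\ge(1-C/L)\,a\,x^TAx,\qquad \|T_2x\|^2\ge(1-C/L)\,b\,x^TBx\qquad(x\in W_0).$$
In particular $Z\cap W_0=0$. Put $W=W_0\oplus(Z+W_0)^\perp$, $n_1=r-d-d'$ and $v=|\det[Z,W]|$.

The columns of $Q_{W_0}^\perp Z$ span a parallelepiped of volume $v$, and they have the same images under $T_0$ as the columns of $Z$. Hence
$$\prod_{j\le d}\sigma_j(S_0')^2\ge(1-C/L)^d\,b^de^{\ell_B(Z)}/v^2 .$$
In the same way,
$$\prod_{j\le d'}\sigma_j(S_1')^2\ge(1-C/L)^{d'}a^{d'}e^{\ell_A(W_0)},\qquad \prod_{j\le d'}\sigma_j(S_2')^2\ge(1-C/L)^{d'}b^{d'}e^{\ell_B(W_0)}/v^2 .$$
Replacing $W_0$ by $W$ changes $\ell_A$ and $\ell_B$ by at most $Cn_1$. These singular values therefore contribute to the double sum in (8) at least
$$(r-n_1)\mu+J(Z,W)+w_1\log\det A+w_2\log\det B-C(n_1+r/L).$$

For each of the $n_1$ indices $d<j\le r-d'$, consider the unused values
$$x=\sigma_j(S_0'),\qquad y=\sigma_{r+1-j}(S_1'),\qquad z=\sigma_{r+1-j}(S_2').$$
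Here $x,z>L$, while $y$ is either zero or greater than $L$. Weyl's inequality and (7) give $x+y\ge2c\sqrt a$ and $x+z\ge2c\sqrt b$. So one of three cases holds, and in each we use (3).

- If $x\ge c\sqrt b$, then $\lambda_0(x)+\lambda_2(z)\ge\mu+2\log L-C$.
- If $z\ge c\sqrt b$ and $y\ge c\sqrt a$, then $\lambda_0(x)+\lambda_1(y)+\lambda_2(z)\ge\mu+2\log L-C$.
- If $z\ge c\sqrt b$ and $x\ge c\sqrt a$, then $\lambda_0(x)+\lambda_2(z)\ge\mu+m_2\log a-C$.

Each such index thus contributes at least $\mu+c\log L$. Let $n_2$ count the nonzero singular values of $S'$ that are still unused. Each of them contributes at least $c\log L$. Counting gives $r_0+r_i\le r+n_1+n_2$, so $\nu\le2(n_1+n_2)$. Now (8) becomes
$$G(S)\ge G_0+J(Z,W)+(c\log L-C)(n_1+n_2)+c\sum_k\operatorname{rank}S_k''-Cr/L .$$
If $n_1=n_2=0$ and $S''=0$, then $S$ has type $(Z,W)$. This proves part 2.

Finally, $S_0=0$ forces $r_2\ge r$, so that $Z=0$ and $J=0$. Together with part 1 for $Z=0$, this gives $G_{\rm sep}=G_0+O(r/L)$ and completes the proof. ∎

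### A.2 Proof of Corollary 5

**Lemma 13.** *Let $A=B^\rho$, where $B$ is diagonal and its distinct eigenvalues differ by at least $\beta\in(0,1]$. Then $J\ge0$, and $J(\operatorname{col}P,\ker P)=0$ for every projection $P$ that commutes with $B$. For every pair there is such a $P$ with*
$$\|Q_Z-P\|_F^2+\|Q_W-P^\perp\|_F^2\le C\beta^{-2}J(Z,W).$$

*Proof.* The value at $(\operatorname{col}P,\ker P)$ follows by substitution in (4). For positive definite $K$ let
$$\mathcal I_K=\ell_K(Z)+\ell_K(W)-\log\det K-\log(\det[Z,W])^2 .$$
A Schur complement gives $\mathcal I_K=-\log\det(I-TT^T)$, where $T=(Z^TKZ)^{-1/2}Z^TKW(W^TKW)^{-1/2}$. Hence $\mathcal I_K\ge\|Q_ZKQ_W\|_F^2/\|K\|^2$. Rearranging (4),
$$J=w_2\mathcal I_B+w_1\mathcal I_A+m_2\mathcal I_I+w_1\{\rho\,\ell_B(Z)-\ell_{B^\rho}(Z)\}.$$
By the Cauchy–Binet formula, $x\mapsto\ell_{B^x}(Z)$ is the logarithm of a positive combination of exponentials. It is convex and vanishes at zero, so the last term is nonnegative. Thus
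$$\|Q_ZQ_W\|_F^2+\|Q_ZBQ_W\|_F^2\le CJ .$$

The dimensions of $Z$ and $W$ are complementary, so $\|Q_W-Q_Z^\perp\|_F^2=2\|Q_ZQ_W\|_F^2\le CJ$. Therefore
$$\|Q_ZB-BQ_Z\|_F^2=2\|Q_ZBQ_Z^\perp\|_F^2\le CJ .$$
Let $\bar Q$ be the block-diagonal part of $Q_Z$ over the eigenspaces of $B$. Then $\|Q_Z-\bar Q\|_F^2\le C\beta^{-2}J$. Rounding the eigenvalues of $\bar Q$ to $0$ or $1$ gives a nearest projection $P$ to $\bar Q$. It commutes with $B$, and $\|Q_Z-P\|_F\le2\|Q_Z-\bar Q\|_F$. ∎

To prove the corollary, consider the compact set of admissible triples with $G\le G_{\rm sep}+Cr/L$, where $C$ is the constant in Theorem 4. Since $J\ge0$, every triple in this set has a type $(Z,W)$, and $J(Z,W)\le2Cr/L$.

By Lemma 13, $Q_Z$ and $Q_W^\perp$ are both at Frobenius distance less than $1/2$ from a single coordinate projection $P$. Either subspace determines $P$. This divides the set into $2^r$ classes, each nonempty by Theorem 4(1). The classes are closed, because ranks of admissible matrices are preserved in limits and so the type varies continuously.

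A change to one module that does not increase $G$ stays in the set. It leaves $Z$ or $W$ unchanged, so it also stays in the class. A minimizer of $G$ over each class is therefore a blockwise minimum. Its shared rank is $\operatorname{tr}P$. ∎

### A.3 Proof of Theorem 6

A *tuple of size $R$* is a list $P=(P_0,\dots,P_n)$ of $R\times R$ projections. We identify it with the block-diagonal projection on $\mathbb R^{n+1}\otimes\mathbb R^R$, so that $\operatorname{tr}P=\sum_j\operatorname{tr}P_j$. An *energy* is a function
$$\mathcal E(P)=\sum_jp_j\operatorname{tr}P_j+\sum_{i<j}p_{ij}\operatorname{tr}(P_iP_j)$$
with rational coefficients, where $p_{0j}\le0$, and $p_{ij}\ge0$ for $i\ge1$. Theorem 6 follows at once from Lemmas 14 and 15.

**Lemma 14.** *From a game and $\eta$ one can efficiently compute an energy, with coefficients bounded by a polynomial in $n/\eta$, such that:*

1. *a projective strategy of size $R$ and loss at most $\eta/4$ gives a tuple of size $R$ with $\mathcal E(P)\le-R$;*
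2. *if all strategies of size at most $R$ have loss at least $\eta$, then $\mathcal E(P)\ge\operatorname{tr}P$ for all tuples of size at most $R$.*

Encoding a game as a trace polynomial and rounding approximate measurements are standard ideas (Kim et al., 2018; Goldbring and Hart, 2020). We give the version with the signs and bounds needed here.

*Proof.* Index $P_1,\dots,P_n$ by the pairs $(x,\alpha)$. Put
$$\Sigma_x=\sum_\alpha P_{x\alpha},\qquad k=\operatorname{tr}P_0,\qquad \xi^2=\sum_x\|P_0-\Sigma_x\|_F^2,\qquad \zeta=\Big(\frac\eta{72n^2}\Big)^2,$$
and define
$$\mathcal E(P)=(2+9n/\zeta^2)\,\xi^2+(12n/\eta)\,\mathcal L(P)-6nk .$$
Expanding $\xi^2$ shows that this is an energy. Taking $P_0=I$ proves part 1.

For part 2, note that $\operatorname{tr}\Sigma_x\le\|\Sigma_x\|_F^2\le2k+2\|P_0-\Sigma_x\|_F^2$. Hence $\operatorname{tr}P\le3nk+2\xi^2$. Since $\mathcal L(P)\ge0$, the claim is immediate if $\xi\ge\zeta\sqrt k$. Otherwise,
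$$\sum_\alpha\|P_{x\alpha}P_0^\perp\|_F^2=\operatorname{tr}\Sigma_x-\operatorname{tr}(P_0\Sigma_x)\le\operatorname{tr}\{\Sigma_x(\Sigma_x-P_0)\}\le2\zeta k .$$
So $\tilde P_{x\alpha}=P_0P_{x\alpha}P_0$ is within $3\sqrt{\zeta k}$ of $P_{x\alpha}$ in Frobenius norm.

On the range of $P_0$, let $\tilde\Sigma_x=\sum_\alpha\tilde P_{x\alpha}$ and $T_x=\max(\tilde\Sigma_x,I)^{-1/2}$, defined spectrally. Both are within $\xi$ of $I$. The matrices $T_x\tilde P_{x\alpha}T_x$ sum to $\min(\tilde\Sigma_x,I)$. Adding the remainder $(I-\tilde\Sigma_x)_+$ to one of them gives a strategy $\Lambda$ of size $k$, with
$$\|\Lambda_{x\alpha}-P_{x\alpha}\|_F\le3\sqrt{\zeta k}+3\xi\le6\sqrt{\zeta k}.$$
Also $\|\Lambda_{x\alpha}\|_F\le\sqrt k$ and $\|P_{x\alpha}\|_F\le2\sqrt k$. Therefore
$$\mathcal L(P)\ge(\eta-18n^2\sqrt\zeta)\,k=3\eta k/4,$$
and $\mathcal E(P)\ge2\xi^2+3nk\ge\operatorname{tr}P$. ∎

**Lemma 15.** *Let $\bar n\ge2$ bound $n$ and the absolute values of the coefficients of an energy. One can efficiently compute rational $A,B$ and $\theta\in[\bar n^{-C},1]$, with $\omega$ depending only on $m_1,m_2$, such that for every $R$:*

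1. *if $\mathcal E(P)\le-R$ for a tuple of size $R$, then $\min J_R\le-\theta R$;*
2. *if $\mathcal E(P)\ge\operatorname{tr}P$ for all tuples of size at most $R$, then $J_R(Z,W)\ge\theta\dim Z$ for all pairs.*

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ hide fixed powers of $\bar n$. These do not depend on $R$ or on the small parameter $\epsilon$.

*Step 1: an interaction with two signs.* For $x>0$ define the quadratic form
$$\mathcal H_x(u,v)=(w_0/x+w_2)u^2+2(w_0+w_2)uv+(w_2x+w_1x^\rho+m_2)v^2,$$
and let
$$\kappa(x)=\min_u\mathcal H_x(u,1)=w_2x+w_1x^\rho+m_2-\frac{(w_0+w_2)^2x}{w_0+w_2x}.$$
The weighted arithmetic–geometric mean inequality gives $m_1/x+1\ge w_1x^{-\rho}$. Consequently
$$\mathcal H_x(u,1)\ge w_2(u+x)^2/x+m_2(u+1)^2+w_1x^{-\rho}(u+x^\rho)^2,$$
and so $\kappa(x)\ge w_2m_2(x-1)^2/(w_2+m_2x)$.

For $x\ne1$ put
$$f(x)=w_1x^\rho/\kappa(x),\qquad \chi(x)=f(x)+f(1/x)-1 .$$
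We have $\kappa(1)=0$, $\kappa(0+)=m_2$, and $\kappa(x)\sim w_2x$ as $x\to\infty$. Since $0<\rho<1$, it follows that $\chi(x)\to\infty$ as $x\to1$ and $\chi(x)\to-1$ as $x\to\infty$. Fix rational constants $x_0,x_1>1$ with $\chi\ge1$ on $(1,x_1]$ and $\chi\le-1/2$ on $[x_0,\infty)$.

*Step 2: the construction.* Let $B=\operatorname{diag}(\beta_0,\dots,\beta_n)$, where $\beta_0=x_0x_1$ and $\beta_j=1+(x_1-1)j/n$ for $j\ge1$. Then $p_{ij}/\chi(\beta_i/\beta_j)\ge0$ for all $i<j$. Define a symmetric matrix $\Gamma$ with zero diagonal, and a diagonal matrix $D$, by
$$\Gamma_{ij}=\sqrt{p_{ij}/\chi(\beta_i/\beta_j)}\quad(i<j),\qquad D_{ii}=\sum_{j\ne i}\Gamma_{ij}^2\{1-f(\beta_i/\beta_j)\}-p_i .$$
Both have norm $\lesssim1$. Put
$$A_\epsilon=B^{\rho/2}(I+\epsilon\Gamma+\epsilon^2D)B^{\rho/2}.$$
Let $J^\epsilon$ be the function (4) for $R$ replicates of $(A_\epsilon,B)$. We suppress $\otimes I_R$ below. Lemma 13 applies to $J^0$, and the projections that commute with $B$ are exactly the tuples.

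*Step 3: second-order expansion at a tuple.* Fix a tuple $P$, and let $\Xi$ satisfy $P\Xi P=P^\perp\Xi P^\perp=0$. The pairs $((I+\Xi)\operatorname{col}P,\,(I+\Xi)\ker P)$ form a chart around $(\operatorname{col}P,\ker P)$.

Choose an orthonormal basis of common eigenvectors of $B$ and $P$. For basis vectors $z\in\operatorname{col}P$ and $z'\in\ker P$, write
$$x=\frac{z^TBz}{z'^TBz'},\qquad y=z^T\Gamma z',\qquad u=z'^T\Xi z,\qquad v=z^T\Xi z' .$$
Expand each term of (4) using $\log\det(I+K)=\operatorname{tr}K-\frac12\operatorname{tr}K^2+\cdots$. In this chart $J^\epsilon$ has no constant or linear term in $(\epsilon,\Xi)$, and its quadratic part is
$$\sum_{z,z'}\{\mathcal H_x(u,v)+2\epsilon w_1x^{\rho/2}yv\}+\epsilon^2w_1\Big\{\tfrac12\|\Gamma\|_F^2-\tfrac12\|P^\perp\Gamma P^\perp\|_F^2-\operatorname{tr}(PD)\Big\}. \tag{9}$$
The $u^2$ terms come from $\ell_B(Z)$ and $\ell_I(Z)$, the $v^2$ terms from the three functions of $W$, and the $uv$ terms from $\det[Z,W]$. The terms containing $\epsilon$ come from $\ell_A(W)-\log\det A$.

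If $x=1$, then $y=0$ and the summand is minimized at $u=v=0$. Otherwise its minimum is $-\epsilon^2w_1f(x)y^2$, attained at
$$v=-\frac{\epsilon w_1x^{\rho/2}y}{\kappa(x)},\qquad u=-\frac{(w_0+w_2)\,v}{w_0/x+w_2}.$$
Call this minimizer $\epsilon\Xi_P$. The $(i,j)$ block of $\Xi_P$ is a combination of $P_iP_j^\perp$ and $P_i^\perp P_j$ with coefficients $\lesssim1$, so $\|\Xi_P\|\lesssim1$.

The sum of $y^2$ over $z$ in block $i$ and $z'$ in block $j$ is $\Gamma_{ij}^2\operatorname{tr}(P_iP_j^\perp)$. The minimum of (9), divided by $\epsilon^2w_1$, is therefore
$$\sum_{i<j}\Gamma_{ij}^2\operatorname{tr}(P_i+P_j-P_iP_j)-\sum_{i\ne j}\Gamma_{ij}^2f(\beta_i/\beta_j)\operatorname{tr}(P_iP_j^\perp)-\sum_iD_{ii}\operatorname{tr}P_i=\mathcal E(P). \tag{10}$$

*Step 4: remainders that are uniform in $R$.* For $\Xi=0$ or $\Xi=\Xi_P$, put $T=I+\epsilon\Xi$ and
$$\mathcal D_\epsilon=J^\epsilon(TZ',TW')-J^0(Z',W').$$
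The terms $\det[Z',W']$ cancel. What remains is a function of $\epsilon$ alone, made of log-determinants, plus a fixed linear combination of terms
$$\log\det\{I+(K_\epsilon-I)Q\}-\log\det\{I+(K_0-I)Q\}.$$
Here $Q$ is $Q_{Z'}$ or $Q_{W'}$, and $K_\epsilon$ is $T^TBT$, $T^TA_\epsilon T$ or $T^TT$.

These expressions extend to the convex set $0\preceq Q\preceq I$. On that set $I+Q^{1/2}(K_\epsilon-I)Q^{1/2}\succeq cI$ for small $\epsilon$. By the Woodbury identity, $I+(K_\epsilon-I)Q$ has an inverse of bounded norm. Every derivative is thus a sum of traces of products in which the factors, apart from the increments of $Q$, have operator norm $\lesssim1$. A trace with no increment is $O(R)$. A trace with one increment $\Delta$ is $O(\|\Delta\|_*)$, and a trace with two is $O(\|\Delta\|_F^2)$.

Regard $\mathcal D_\epsilon$ as a function of $\Delta=(Q_{Z'}-P,\ Q_{W'}-P^\perp)$. Since $\mathcal D_0\equiv0$, Taylor's theorem gives
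$$\mathcal D_\epsilon(\Delta)=\mathcal D_\epsilon(0)+\epsilon\,\mathcal M(\Delta)+O(\epsilon^2\|\Delta\|_*+\epsilon\|\Delta\|_F^2), \tag{11}$$
where $\mathcal M$ is linear and $|\mathcal M(\Delta)|\lesssim\|\Delta\|_*\lesssim\sqrt R\,\|\Delta\|_F$.

For $\Xi=0$, (9) gives $\mathcal D_\epsilon(0)=O(\epsilon^2R)$. For $\Xi=\Xi_P$, (10) gives
$$\mathcal D_\epsilon(0)=J^\epsilon(T\operatorname{col}P,\,T\ker P)=\epsilon^2w_1\mathcal E(P)+O(\epsilon^3R). \tag{12}$$

For $\Xi=\Xi_P$ we claim that, for increments coming from projections,
$$|\mathcal M(\Delta)|\lesssim\|\Delta\|_F^2 . \tag{13}$$
If $(Z',W')$ has chart coordinate $\Xi'$, then $(TZ',TW')$ has chart coordinate $(\epsilon\Xi_P+\Xi')(I+\epsilon\Xi_P\Xi')^{-1}$. This is $\epsilon\Xi_P+\Xi'$ up to cubic terms. Because $\epsilon\Xi_P$ is a stationary point of (9), $\mathcal D_\epsilon$ has no term bilinear in $\epsilon$ and $\Xi'$. So $\mathcal M$ vanishes on the tangent space of the chart. That space consists of all pairs of symmetric matrices whose diagonal blocks with respect to $P$ are zero.

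For any projection $Q$, the diagonal blocks of $Q-P$ are $-PQ^\perp P$ and $P^\perp QP^\perp$. Their nuclear norms sum to $\|Q-P\|_F^2$. The same holds with $P^\perp$ in place of $P$, which proves (13). It also shows that $|\operatorname{tr}Q-\operatorname{tr}P|\le\|Q-P\|_F^2$.

*Step 5: the global lower bound.* Assume the hypothesis of part 2, and take a pair with $d=\dim Z\ge1$. The space $Z+W^\perp$ has dimension at most $2d$. It therefore lies in $\mathbb R^{n+1}\otimes\mathcal R$ for a subspace $\mathcal R\subseteq\mathbb R^R$ of dimension at most $2(n+1)d$. The complement $\mathbb R^{n+1}\otimes\mathcal R^\perp$ lies in $W$ and contributes zero to (4). We may thus assume that $R\le2(n+1)d$.

We will show that
$$J^\epsilon(Z,W)\ge\epsilon^2w_1d-O(\epsilon^3d). \tag{14}$$
We may suppose $J^\epsilon(Z,W)\le\epsilon^2w_1d$. Take $P$ from Lemma 13, and let $\xi^2=\|Q_Z-P\|_F^2+\|Q_W-P^\perp\|_F^2$. By (11) with $\Xi=0$,
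$$\xi^2\lesssim J^0(Z,W)\lesssim\epsilon^2R+\epsilon\sqrt R\,\xi+\epsilon\xi^2 .$$
Hence $\xi\lesssim\epsilon\sqrt R$.

Now take $\Xi=\Xi_P$, $Z'=T^{-1}Z$ and $W'=T^{-1}W$. This moves each projection by $O(\epsilon)$ in operator norm, so the new increment also satisfies $\|\Delta\|_F\lesssim\epsilon\sqrt R$. Since $J^0(Z',W')\ge0$, equations (11)–(13) give
$$J^\epsilon(Z,W)\ge\epsilon^2w_1\mathcal E(P)-O(\epsilon^3R).$$
Finally, $\mathcal E(P)\ge\operatorname{tr}P\ge d-\xi^2$ and $R\lesssim d$. This proves (14).

*Step 6: choice of parameters.* Take $\epsilon=\lceil\bar n\rceil^{-C}$ for a large integer $C$, and $\theta=\epsilon^2w_1/2$. Let $A$ be a rational symmetric matrix within $\epsilon^3$ of $A_\epsilon$ in operator norm. The eigenvalues of $A$ and $B$ are bounded above and below in terms of $m_1,m_2$.

The rounding changes $J$ by $O(\epsilon^3R)$. This is $O(\epsilon^3d)$ after the reduction at the start of Step 5, which applies equally to $A$. Part 1 now follows from (12), and part 2 from (14). ∎
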